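# On the Value of a Planner in Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The known simulations of chain of thought (CoT) by masked diffusion models (MDMs) let the model choose which positions to unmask. The diffusion process itself offers no such choice: It reveals each position once, at a random time. We determine how much the choice is worth. First, finite-precision transformers simulate $T$ CoT steps on inputs of length $N$ with $4T$ uniformly random unmasking steps and $\widetilde O(N+T^{1+\varepsilon})$ output symbols, for every $\varepsilon>0$. The simulation of Svete and Sabharwal uses a planner and $(N+T)^2$ symbols. Second, we find the limit of such improvements. With a vocabulary of size $q$, black-box simulation of a $T$-bit chain under uniform unmasking takes $\Theta(T\log T/\log^2q)$ symbols, even for computationally unbounded predictors. With a planner it takes $\Theta(T/\log q)$. A planner is therefore worth a factor of $\Theta(\log_qT)$.

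## 1 Introduction

A model that reasons in several steps must store its intermediate results where it can find them again. An autoregressive model has an easy way to do so, since its $t$-th result is its $t$-th symbol. A masked diffusion model (MDM) that follows its reverse process writes to random positions and cannot erase them. The string does not record the order in which they were filled.

Svete and Sabharwal (2025) show that uniform unmasking, together with a predictor that matches the true conditionals, confines finite-precision MDMs to $\mathsf{AC}^0$. This leads them to add a *planner*, which selects the positions to write or rewrite. With it, MDMs capture $\mathsf{AC}^d$ in $O(\log^dN)$ steps and simulate chain of thought (CoT) in quadratic output space. Later simulations also control the order (App. A). We ask how far these results can be improved, and how much of them depends on the planner.

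There is a wasteful way to do without one. Give each of the $T$ reasoning steps its own $\Theta(T\log T)$ positions, so that some of them are revealed at the right moment. We show that the quadratic cost is avoidable.

> **Takeaway 1** (Thm. 3.1). Without a planner or remasking, finite-precision MDMs simulate CoT with a constant slowdown and almost linear output space.

> **Takeaway 2** (Cor. 3.2). The parallel speed-ups for regular languages and $\mathsf{AC}^d$ also hold under uniform unmasking.

Random order does have a cost, which no amount of computation removes. This is our main result.

> **Takeaway 3** (Thm. 3.3). For black-box simulation of CoT, uniform unmasking multiplies the required output space by $\Theta(\log_qT)$, the length of a timestamp.

| Order | Predictor | Output space | Source |
|---|---|---|---|
| planned | finite-precision transformer | $O((N+T)^2)$ | Svete and Sabharwal (2025) |
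| uniform | finite-precision transformer | $\widetilde O(N+T^{1+\varepsilon})$ | Thm. 3.1 |
| planned | black-box | $\Theta(T/\log q)$ | Thm. 3.3(c) |
| uniform | black-box | $\Theta(T\log T/\log^2q)$ | Thm. 3.3(a, b) |

*Table 1: Simulating $T$ CoT steps. Every upper bound uses $O(T)$ denoising steps.*

## 2 Preliminaries

### 2.1 Transformers

We use the model of Svete and Sabharwal (2025, App. B). Transformers have constant depth and width $O(\log N)$. Their weights and positional encodings are computable in logarithmic space. For a fixed precision $\mathtt p\ge2$, numbers are multiples of $2^{-\mathtt p}$ of magnitude at most $B_{\mathbb F}=2^{\mathtt p}-2^{-\mathtt p}$. Each operation is rounded to the nearest such number, and sums are evaluated from left to right. In particular, $\exp(-B_{\mathbb F})$ rounds to $0$.

We use three of their language classes.

- $\mathtt{pCoT}[T,P]$: A causally masked transformer appends $P/T$ symbols in each of $T$ steps.
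- $\mathtt{CoT}[T]=\mathtt{pCoT}[T,T]$.
- $\mathtt{MDM}[T,P]$: In each of $T$ steps, a planner selects some of $P$ output positions and a predictor writes or overwrites them. Both are unmasked transformers.

In each case the last symbol is the decision. We take $T$ and $P$ to be polynomially bounded and logspace computable, and $N$ to be sufficiently large. The notation $\widetilde O$ hides powers of $\log N$.

### 2.2 Uniform unmasking

We call the $P$ output positions **cells** and their current contents the **canvas**. Initially all cells are masked. Each cell $i$ has an independent uniform reveal time $U_i\in(0,1]$. Given a schedule $0=\alpha_0\le\dots\le\alpha_S=1$, step $s$ reveals the cells with $U_i\in(\alpha_{s-1},\alpha_s]$. The predictor proposes a symbol for every masked cell without knowing which will be revealed. A revealed cell keeps its symbol forever.

We write $\mathtt{uMDM}[S,P]$ for the languages decided in this way by a transformer predictor with the schedule $\alpha_s=s/S$. The predictor sees only the input and the canvas. On every input, the last cell must hold the correct decision with probability at least $2/3$.

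### 2.3 Black-box simulation

A next-symbol function $f\colon\{0,1\}^{<T}\to\{0,1\}$ defines a **chain** by $x_t=f(x_1\cdots x_{t-1})$. A simulation is black-box if it uses $f$ only by evaluating it.

**Definition 2.1.** A **black-box denoiser** has $P$ cells, a vocabulary of $q$ symbols, and any schedule with at most $2^{T^{1/4}}$ steps. Each step makes one **call** to a computationally unbounded predictor. A call receives the canvas, the step index, and random coins shared by all calls. It may query $f$ in $T^{1/4}$ adaptive batches of $2^{T^{1/4}}$ queries each. A final call on the full canvas outputs a bit. The denoiser **succeeds** if, for every $f$, this bit is $x_T$ with probability at least $2/3$.

These limits allow much more than a constant-depth network with polynomially many copies of $f$. Some limit is needed, since otherwise one call could follow the whole chain.

## 3 Theoretical results

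All proofs are in App. C.

### 3.1 MDMs can reason efficiently without a planner

**Theorem 3.1** (Uniform unmasking simulates pCoT and planned MDMs). *For every fixed $\varepsilon>0$,*

$$\mathtt{pCoT}[T,P]\subseteq\mathtt{uMDM}\big[4T,\ \widetilde O(N+T^{\varepsilon}P)\big],$$

$$\mathtt{MDM}[T,P]\subseteq\mathtt{uMDM}\big[4T,\ \widetilde O(N+T^{1+\varepsilon}P)\big].$$

The construction writes new results to a few large regions, which it reuses cyclically. Reuse mixes new symbols with old ones, so the model also logs the *addresses* at which it has written. This log is less urgent than the results and can use smaller regions. Its own addresses are logged in turn, and the recursion ends after $\lceil1/\varepsilon\rceil$ levels. We also reduce the space needed to simulate causal masking from quadratic to nearly linear (Lem. B.3).

Svete and Sabharwal (2025, §3.1) place the regular languages in $\mathtt{MDM}[\log N,N]$ and logspace-uniform $\mathsf{AC}^d$ in $\mathtt{MDM}[O(\log^dN),\mathrm{poly}(N)]$. This gives the following.

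**Corollary 3.2.** *Regular languages are in $\mathtt{uMDM}[O(\log N),\widetilde O(N)]$, and logspace-uniform $\mathsf{AC}^d$ is contained in $\mathtt{uMDM}[O(\log^dN),\mathrm{poly}(N)]$.*

### 3.2 A planner is worth a logarithmic factor

**Theorem 3.3** (The exact cost of uniform unmasking). *Let $T$ be sufficiently large and $2\le q\le T$. The following hold with absolute constants.*

*(a) Every successful black-box denoiser has $P=\Omega(T\log T/\log^2q)$.*

*(b) Some successful black-box denoiser has $P=O(T\log T/\log^2q)$. It uses $O(T)$ steps and $O(\log^2q)$ queries per call.*

*(c) If each call may instead choose which cells to write, the optimum is $P=\Theta(T/\log q)$.*

Thus, for a fixed vocabulary, no black-box simulation achieves linear space under uniform unmasking. Uniform and planned unmasking are within a constant factor exactly when $q=T^{\Omega(1)}$.

The idea of (a) is to split a time interval into an early and a late part. The cells of the early part must record the chain bits found during it. If they are statistically distinguishable from the late cells, the canvas holds information about the reveal order. If they are not, the late cells also depend on what happened in the early part. Both effects consume the limited entropy of the canvas, and we show that the costs add up over $\Omega(\log T)$ time scales.

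The exponent $1$ is also optimal without the black-box restriction. Parity is in $\mathtt{CoT}[O(N)]$ (Li et al., 2024), and a standard argument gives the following.

**Proposition 3.4.** *If parity is in $\mathtt{uMDM}[S,P]$, then $P\ge N/\log^{O(1)}N$.*

## 4 Discussion

**The $\mathsf{AC}^0$ limitation.** Cor. 3.2 is consistent with the limitation that motivated the planner, because our predictor does not model the conditionals of a data distribution. For example, it proposes a blank for the answer cell until the computation ends. The corollary shows that uniform unmasking alone does not cause the limitation.

**Scope.** Thm. 3.3(a) concerns black-box simulations, which include the construction in Thm. 3.1. It does not separate unrelativized language classes. The matching construction in (b) uses the step index and long parities, so it is not a finite-precision transformer. Whether such a transformer can replace $T^{\varepsilon}$ by a polylogarithmic factor remains open. We make no claim about learnability.

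## 5 Conclusion

Uniformly unmasked MDMs retain the reasoning abilities of planned ones and simulate CoT in almost linear output space. For black-box simulation, their remaining overhead is exactly $\Theta(\log_qT)$.

## A Related work

**Expressivity of MDMs.** Yang et al. (2025) simulate parallel random-access machines in output space proportional to their work, using confidence-based unmasking. Jiang et al. (2025) simulate circuits with one cell per gate, using a deterministic unmasking policy. Both rely on choosing the order. Zhang et al. (2026) prove round and workspace lower bounds for sampling without revision, and their workspace argument is close to that of Prop. 3.4. Wen et al. (2026) study the number of sampling rounds needed without a latent plan, which is a different notion of planning and a different resource. We know of no earlier subquadratic simulation of CoT under uniform unmasking, and of no earlier superlinear lower bound for it.

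**Techniques.** The reuse of write-once cells goes back to Rivest and Shamir (1982). Our levels resemble the hierarchies of Bentley and Saxe (1980) and Goldreich and Ostrovsky (1996). The address log resembles the recursive position map of Shi et al. (2011), and it separates addresses by small moduli as in Fredman et al. (1984). Lem. B.2 adapts the attention gadgets of Li et al. (2024) and Svete and Sabharwal (2025).

Summing information over a tree of time intervals is the method of Pătraşcu and Demaine (2006), applied to oblivious RAM by Larsen and Nielsen (2018). Those arguments count memory probes. Here reading is free and every cell is written once, so we charge two entropy potentials instead.

## B Theoretical gadgets

Each transformer gadget writes to fresh coordinates of the residual stream. Any $O(\log N)$ logspace-computable bits that depend only on the position and $N$ are supplied by the positional encoding.

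**Lemma B.1** (Local operations). *Constantly many layers can evaluate, at every position, a logspace-uniform constant-depth circuit with $O(\log N)$ unbounded-fan-in gates. They can also convert $O(\log N)$ numbers to one-hot form. A linear map can be applied to numbers in one-hot form without changing its rounding.*

*Proof.* The NOR of bits $b_j$ is $\mathrm{ReLU}(1-\sum_jb_j)$, even if the sum saturates. Since $B_{\mathbb F}2^{-\mathtt p}$ rounds to $1$, the indicator of $y\ge c$ is $\mathrm{ReLU}(1-B_{\mathbb F}\mathrm{ReLU}(c-y))$. To multiply a one-hot number by $w$, give the coordinate of value $c$ the weight $\mathrm{round}(cw)$. Zero terms do not affect rounded sums. ∎

Suppose each position $i$ holds bit vectors $\boldsymbol a_i,\boldsymbol b_i$ of length $O(\log N)$. Say that $i'$ **matches** $i$ if $\boldsymbol a_i$ and $\boldsymbol b_{i'}$ have no common $1$. Listing each bit together with its complement lets us express "the two keys are equal" and "the key of $i'$ is a prefix of the key of $i$." One more bit lets $i'$ decline to match.

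**Lemma B.2** (Filtering and lookup). *An attention head can be restricted exactly to the matching positions. In constantly many layers, each position can obtain the bitwise OR of $O(\log N)$-bit values offered by its matches.*

*Proof.* Append $(-B_{\mathbb F}\boldsymbol a_i,-B_{\mathbb F}\boldsymbol a_i)$ to the query and $(\boldsymbol b_{i'},\boldsymbol b_{i'})$ to the key. The score of a match is unchanged. Every other score is decreased by $B_{\mathbb F}$ at least twice, so it ends at $-B_{\mathbb F}$ and contributes zero.

For the lookup, use original scores $0$ and add a position that matches everyone and offers zero. The softmax denominator lies in $[1,B_{\mathbb F}]$, so every match has weight at least $2^{-\mathtt p}$. An output coordinate is therefore positive exactly when some match offers a $1$ there. Apply Lem. B.1. ∎

**Lemma B.3** (Causal masking in nearly linear space). *An unmasked transformer can exactly simulate a given causal or unmasked transformer on $W\le\mathrm{poly}(N)$ designated positions, using $O(W\log W)$ further positions.*

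*Proof.* Write indices with $h=O(\log W)$ bits. For each $i'$, the set $\{i:i'\le i<2^h\}$ is a disjoint union of at most $h+1$ sets, each defined by a binary prefix. Create one copy of $i'$ for each of these prefixes, and lay out the copies in increasing order of $i'$.

To simulate a head, each copy looks up the current state of its original. Designated position $i$ then attends only to the copies whose prefix is a prefix of $i$. It sees exactly one copy of each $i'\le i$, in the original order and with the original score. All rounded sums thus agree with those of causal attention. For unmasked attention, use one copy with the empty prefix.

All other positions use a zero query and $\boldsymbol a_i=\boldsymbol 0$, which avoids division by zero. Lem. B.1 handles the position-wise parts of each layer. ∎

From now on, entropies are in nats, and $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. The next lemma is a form of the standard comparison with Hellinger distance (e.g., Yang and Barron, 1998).

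**Lemma B.4.** *Let $A,A'\ge0$, $p\in(0,\frac12]$, $r=p/(1-p)$, and $\Delta=(\sqrt A-\sqrt{rA'})^2$. Then*

$$\tfrac12\Delta\ \le\ (A+A')\,\mathrm{kl}\Big(\tfrac A{A+A'}\,\Big\|\,p\Big)\ \le\ 2\big(3+\ln\tfrac1p\big)\Delta.$$

*Proof.* Normalize so that $A=\sin^2\varphi$ and $A'=\cos^2\varphi$, and let $p=\sin^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. Then $(1-p)\Delta=\sin^2(\varphi-\psi)$. The squared Hellinger distance $h^2=2-2\cos(\varphi-\psi)$ lies between this quantity and twice it.

It remains to show $h^2\le\mathrm{kl}\le(3+\ln\frac1p)h^2$. The first inequality holds for all distributions. For the second, apply
$$2s^2\ln s-s^2+1\le(3+2\max\{0,\ln s\})(s-1)^2$$
to the two likelihood ratios $s^2\le1/p$ and average. This inequality follows from $\ln s\le s-1$ when $s\le1$, and from $\ln s\le(s-1/s)/2$ when $s\ge1$. ∎

We also use the **merging inequality** $\big(\sqrt{\sum a_j}-\sqrt{\sum b_j}\big)^2\le\sum(\sqrt{a_j}-\sqrt{b_j})^2$, which follows from Cauchy–Schwarz.

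## C Proofs

### C.1 Proof of Theorem 3.1

The simulated model produces strings $y_0,\dots,y_{T-1}\in\{0,1\}^k$. For pCoT, $y_t$ encodes the symbols appended at step $t$, so $Tk=O(P)$. For an MDM, it encodes the whole canvas after step $t$, so $k=O(P)$. Let $W=N+Tk$. By Lem. B.3, $y_t$ can be computed from the input, $t$, and $y_{<t}$ on $O(W\log W)$ positions. For pCoT, we fill the unwritten positions with masks, and causal masking makes the surplus ones irrelevant.

Set
$$d=\lceil1/\varepsilon\rceil,\quad K=\lceil T^{1/d}\rceil,\quad \ell=\lceil3\log_2W\rceil,\quad \mu=18\ell^2,\quad k_j=k\,(2\ell\mu^2K)^j.$$
We number the $4T$ denoising steps from $0$. The simulation occupies steps $t<T$.

**Layout.** There are levels $j=0,\dots,d-1$. Step $t$ belongs to **epoch** $\lfloor t/K^j\rfloor$ of level $j$. Level $j$ has $3K$ **slots**. Each slot has one **region** of $\lceil8T\ell/K^j\rceil$ cells for each coordinate $a\le k_j$. Since $K^d=O(T)$, each level has $\widetilde O(KTk)$ cells. For large $N$, every address has at most $\ell$ bits.

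**Writing.** In epoch $e$, level $j$ writes a record $R_{j,e}\in\{0,1\}^{k_j}$ to slot $e\bmod3K$. A cell of region $a$ in that slot proposes bit $a$ of the record. If it is revealed, it becomes a **marker** with **stamp** $e$. The stamp is not stored in the cell. All other cells propose a blank, except that the last cell proposes the decision from step $T$ onward.

The records are $R_{0,t}=y_t$ and $R_{j+1,0}=\boldsymbol 0$, together with the address logs $R_{j+1,e+1}$. Such a log has one $2\ell$-bit **entry** for each tuple $(\kappa,a,\nu,r)$ with $0\le\kappa<K$, $a\le k_j$, $1\le\nu\le\mu$, and $0\le r<\mu$. Let $\mathrm{code}(i)$ be the address $i$ followed by its bitwise complement. The entry is the OR of $\mathrm{code}(i)$ over the level-$j$ markers $i$ with stamp $eK+\kappa$, coordinate $a$, and $i\bmod\nu=r$. These markers were all written before epoch $e+1$ of level $j+1$ began, so the record stays fixed during that epoch.

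**The good event.** In a complete epoch, an active region has no cell revealed with probability at most $e^{-2\ell}$. In any epoch, the expected number revealed is at most $3\ell$. By a Chernoff bound, more than $18\ell$ are revealed with probability at most $2^{-18\ell}$. There are fewer than $2^\ell$ pairs of an epoch and an active region. With probability $1-o(1)$, none of these events occurs, and we assume this from now on.

An entry **names** $i$ if it equals $\mathrm{code}(i)$. This happens exactly when $i$ is its only contributor, in which case the entry's index gives the stamp of $i$.

Every marker covered by a log is named in it. Indeed, the product of its distances to the other markers with the same stamp and coordinate is below $2^{\mu}$. Also, $\mathrm{lcm}(1,\dots,\mu)\ge2^\mu$ for $\mu\ge7$ (Nair, 1982). So some $\nu\le\mu$ divides none of these distances.

**Recovering the stamps.** Suppose the first $t\le T$ steps were executed correctly. At level $d-1$ no slot is reused, so stamps equal slot numbers. Assume that the stamps at level $j+1$ are known. We can then read every record bit that has a marker.

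Let $E=\lfloor(t-1)/K^{j+1}\rfloor$, and let $F$ be the first epoch of level $j+1$ with no marker. The epochs before $E$ are complete, so $F\in\{E,E+1\}$ and their records are fully readable. Hence every level-$j$ marker whose stamp $e$ satisfies $\lfloor e/K\rfloor\le E-2$ is named by a fully readable entry. Any marker that is not so named has
$$(F-2)K\le e<(F+1)K,$$
and its slot $e\bmod3K$ determines $e$.

After $d-1$ such stages, all stamps are known. Level $0$ then gives $y_{<t}$, and its first epoch with no marker is $t$. After step $T-1$ the markers no longer change, so the decoded value of $t$ stays at $T$.

**Implementation.** We add helper cells, which always propose blanks. There is one for each epoch of each level (and for the epoch after the last), each record bit, each entry, and each pair of a level cell and a modulus $\nu$. This is $\widetilde O(KTk)$ helpers. Each of the following operations uses constantly many applications of Lems. B.1–B.3.

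1. Epoch helpers look up whether their own stamp and the preceding one occur at level $j+1$. This identifies $F$, which is broadcast.
2. Bit helpers look up a marker with their stamp and coordinate. Each entry helper gathers its $2\ell$ bits and the flags saying that they were found. If all were found and the two halves are complementary, it offers the corresponding stamp under the address it names.
3. Level-$j$ epoch helpers in the range above offer $e$ under the key $e\bmod3K$. Each marker looks up its address and, if that fails, its slot. Operations 1–3 are performed for $j=d-2,\dots,0$.
4. The same lookups at level $0$ give $t$ and $y_{<t}$. From these we compute $y_t$, or read off the decision if $t=T$.
5. The helper of $(i,\nu)$ fetches the stamp $e$ of $i$, if there is one. It offers $\mathrm{code}(i)$ under the key $(j,e,a,\nu,i\bmod\nu)$. One lookup per entry computes the logs, and the bit helpers fetch their record bits.
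6. If $t<T$, the bit helper $(j,e,a)$ with $eK^j\le t<(e+1)K^j$ offers its bit under the key $(j,e\bmod3K,a)$. Each level cell looks up its own key and proposes the bit it finds, or a blank if there is none.

The depth is constant and the width is $O(\log N)$. The number of cells is $\widetilde O(N+T^{\varepsilon}\cdot Tk)$. The last cell is revealed at step $T$ or later with probability $3/4$, so the error is at most $1/4+o(1)$. ∎

### C.2 Proof of Theorem 3.3(a)

We may assume $P\le T\ln T$. Let $n=\lfloor T^{1/10}\rfloor$ and $L=\lfloor(T-1)/n\rfloor$. Let $M=(M_1,\dots,M_n)$ be the first $n$ consecutive $L$-bit pieces of the chain. Let $X_i$ be the final symbol of cell $i$.

#### Step 1: The canvas must record the chain as it is discovered

Draw a uniform $x\in\{0,1\}^T$ and an independent uniform function $f'$. Define $f$ to follow $x$ on prefixes of $x$ and to equal $f'$ elsewhere. Fix $f'$ and the coins so that the success probability over $(x,U)$ is at least $2/3$.

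We expose $x$ lazily. Suppose exactly $x_{\le m}$ has been exposed. If a query in the current batch has $x_{\le m}$ as a prefix, expose $x_{m+1}$ and repeat. When this stops, the exposed bits determine all answers to the batch. If $x_T$ is never exposed, the output is correct with probability $1/2$. So $x_T$ is exposed with probability at least $1/3$.

The call that exposes $x_{m+1}$ makes a query beginning with $x_{\le m}$. Its **description** consists of

- its step index,
- the index of that query, and
- for each batch, the index and answer of the longest query that is a prefix of $x$, if there is one.

The description has $O(\sqrt T)$ bits. Together with the canvas, it lets us replay the call and recover $x_{\le m}$.

Let $\mathcal E$ be the event that $x_T$ is exposed and that the descriptions for $m=L,2L,\dots,nL$ take their most likely joint value. Then $\Pr[\mathcal E]\ge e^{-\lambda}$ with $\lambda=O(T^{3/5})$. **From now on, probabilities and entropies are conditioned on $\mathcal E$**, unless we refer to the original law. The conditioned law has relative entropy at most $\lambda$ from the original one. By the chain rule, the same bound holds for every conditional relative entropy between them.

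Let $u_b$ be the starting time of the step in the $b$-th description, with $u_b=1$ for the final call, and let $u_0=0$. These times are constants. Three facts follow.

- **(F1)** The canvas at time $u_b$ determines $M_{\le b}$, by replay.
- **(F2)** That canvas is a function of $(U,M_{\le b})$, since the earlier calls exposed no later bit.
- **(F3)** $H(M_{a+1},\dots,M_b\mid U,M_{\le a})\ge(b-a)L\ln2-\lambda$, since these bits are conditionally uniform under the original law.

Call $(u_{b-1},u_b]$ **block** $b$. Let $\delta_b$ be its length and $N_b$ the number of cells revealed in it. By (F1)–(F3), $L\ln2-\lambda\le\mathbb E[N_b]\ln q$. Under the original law, $N_b$ is binomial, so
$$e^{\mathbb E[N_b]}\le\mathbb E[e^{N_b}]\le e^{\lambda+2P\delta_b}.$$
Therefore $\delta_b=\Omega(1/(n\ln^2T))$, and $\delta_b\ge n^{-1.05}$ for large $T$.

#### Step 2: A tree with many balanced splits

For an interval $I$ of blocks, the **median** is the first block at which the cumulative length exceeds half the length of $I$. Let $I^-$ and $I^+$ be the parts before and after the median. Each has at most half the length of $I$. Split $I$ into $I^-$ and the rest, and then split the rest into the median and $I^+$, skipping splits with an empty side. Recurse on $I^-$ and $I^+$. This gives a binary tree whose leaves are the $n$ blocks.

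Call the node that splits off $I^-$ **balanced** if $I^-$ has a fraction $\theta\in[\frac14,\frac12]$ of the length of $I$. Let $m_v$ be the number of blocks in the left child of $v$. We claim that
$$\sum_{v\text{ balanced}}m_v\ge\tfrac17\,n\log_2n.\tag{1}$$

Each block is the median of one interval in the recursion. That interval is reached by a word over $\{-,+\}$, and distinct blocks have distinct words. If the word has length $k$ and contains $m$ unbalanced minus steps, the block has length at most $2^{-k-m}$. Thus $k+m\le1.05\log_2n$.

Only $O(n^{0.95})$ words are shorter than $0.95\log_2n$. The number of words of admissible length with fewer than $0.25\log_2n$ minus signs is at most
$$\sum_{k\le1.05\log_2n}3^{0.25\log_2n}(4/3)^k=O(n^{0.84}).$$
Each of the other $n-o(n)$ blocks has $m\le0.1\log_2n$, and hence at least $0.15\log_2n$ balanced minus steps. This proves (1).

#### Step 3: The cost of one split

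Let node $v$ cover $(u_a,u_c]$. Let $S_v$ be the set of cells revealed in this interval. If $v$ is internal, let $Z_v$ record which of them belong to its left child. The **context** $C_v$ consists of

- $S_{\mathrm{root}}$,
- $Z_{v'}$ for all internal nodes $v'$ before $v$ in preorder,
- $M_{\le a}$, and
- the canvas at time $u_a$.

A context determines $S_v$ and all contexts earlier in preorder. For $i\in S_v$, define
$$\rho_{v,i}(z)=\Pr[X_i=z\mid C_v].$$
Let $\rho'_{v,i}$ be the corresponding distribution at the child that contains $i$. Then $\mathbb E[\rho'_{v,i}\mid C_v]=\rho_{v,i}$. Symbols with $\rho_{v,i}(z)=0$ are omitted from all sums below.

Now fix a balanced node $v$, split at $u_b$, and fix a value of $C_v$. Put $V=(M_{a+1},\dots,M_b)$ and $\beta=\theta/(1-\theta)\in[\frac13,1]$. For $i\in S_v$, **question** $(i,z)$ asks whether $i$ is in the left child and $X_i=z$. We ask the questions in increasing order of $\rho_{v,i}(z)$, breaking ties by a fixed rule. By (F1), their answers determine $V$.

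Let $G_{i,z}$ consist of $V$ and the answers to the earlier questions about cells other than $i$. Write
$$\mu_{\mathrm L}(z',g)=\Pr[i\text{ is left},\ X_i=z',\ G_{i,z}=g].$$
Define $\mu_{\mathrm R}(z',g)$ in the same way for the right child, and let $\mu_{\mathrm R}(g)=\sum_{z'}\mu_{\mathrm R}(z',g)$. All norms are Euclidean norms over $g$. Define

$$\begin{aligned}
\sigma_{i,z}&=\big\|\sqrt{\mu_{\mathrm L}(z,\cdot)}-\sqrt{\beta\mu_{\mathrm R}(z,\cdot)}\big\|^2,\\
\eta_{i,z}&=\mathbb E\Big[\big(\sqrt{\rho'_{v,i}(z)}-\sqrt{\rho_{v,i}(z)}\big)^2\,\Big|\,C_v\Big],\\
\omega_{i,z}&=\max\{0,\,-\ln(q\rho_{v,i}(z))\}.
\end{aligned}$$

Here $\sigma$ measures how distinguishable the two sides are, and $\eta$ measures how much is learned about the symbol on passing to a child. The weight $\omega$ accounts for rare symbols.

**Lemma C.1.** *For every balanced node $v$,*
$$m_vL\ln2-\lambda\ \le\ 8\,\mathbb E\sum_{i\in S_v}\sum_z(\sigma_{i,z}+\eta_{i,z})(10+2\ln q+\omega_{i,z}).$$

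*Proof.* By (F2), $C_v$ is a function of $(U,M_{\le a})$. So by (F3), the left side is at most $H(V\mid C_v)$.

Fix $C_v$. Let $J_{i,z}$ be the mutual information between $G_{i,z}$ and the answer to $(i,z)$, given the earlier answers about $i$. The chain rule bounds the entropy of $V$ by $\sum_{i,z}J_{i,z}$.

Fix $i$ and drop it from the notation. Put $\xi_z=\sigma_z+\eta_z$ and $\xi=\sum_z\xi_z$. Write $z'\succ z$ if $(i,z')$ is asked after $(i,z)$. Let $g$ range over the values of $G_z$. For $z'\succeq z$ we have

$$\big\|\sqrt{\mu_{\mathrm L}(z',\cdot)}-\sqrt{\beta\mu_{\mathrm R}(z',\cdot)}\big\|^2\le\sigma_{z'},\qquad\big\|\sqrt{\mu_{\mathrm R}(z',\cdot)}-\sqrt{\rho(z')\mu_{\mathrm R}}\big\|^2\le\eta_{z'}.$$

The first bound is the merging inequality, because $G_z$ is a function of $G_{z'}$. The second is Jensen's inequality for the convex function $y\mapsto(\sqrt y-\sqrt{\rho(z')})^2$, because the context of the right child determines $G_z$. Combining the two,
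$$\big\|\sqrt{\mu_{\mathrm L}(z',\cdot)}-\sqrt{\beta\rho(z')\mu_{\mathrm R}}\big\|^2\le2\xi_{z'}.\tag{2}$$

If an earlier answer about $i$ was yes, the answer to $(i,z)$ is certainly no, and this case contributes nothing to $J_z$. In the remaining case, the answers yes and no have masses
$$A(g)=\mu_{\mathrm L}(z,g),\qquad A'(g)=\mu_{\mathrm R}(g)+\sum_{z'\succ z}\mu_{\mathrm L}(z',g).$$
Let $\kappa=1+\beta\sum_{z'\succ z}\rho(z')\in[1,2]$ and $r=\beta\rho(z)/\kappa\in[\rho(z)/6,\rho(z)]$. By (2) and merging, $\|\sqrt{A'}-\sqrt{\kappa\mu_{\mathrm R}}\|^2\le2\xi$. Using (2) again with $z'=z$,
$$\big\|\sqrt A-\sqrt{rA'}\big\|^2\le4\xi_z+4\rho(z)\xi.$$

Mutual information is at most the average relative entropy to any fixed distribution. We choose the Bernoulli distribution with parameter $p=r/(1+r)\in[\rho(z)/7,\frac12]$. Lem. B.4 gives
$$J_z\le8\Big(5+\ln\frac1{\rho(z)}\Big)\big(\xi_z+\rho(z)\xi\big).$$
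Sum over $z$, using $\sum_z\rho(z)\ln\frac1{\rho(z)}\le\ln q$ and $\ln\frac1{\rho(z)}\le\ln q+\omega_z$. Then sum over $i$ and average over $C_v$. ∎

#### Step 4: The costs telescope

Let $\langle\cdot\rangle$ denote the expected sum over balanced nodes $v$, cells $i\in S_v$, and symbols $z$.

**Lemma C.2.** $\langle\eta\rangle\le P\ln q$ *and* $\langle\eta\omega\rangle\le2P$.

*Proof.* Follow one cell down the tree. Squared Hellinger distance is at most relative entropy, so at every internal node
$$\sum_z\eta_z\le H(\rho)-\mathbb E[H(\rho')\mid C_v].$$
In expectation this telescopes to at most $\ln q$.

Next, $\mathbb E[\rho'\mid C_v]=\rho$ gives $\eta_z=2\sqrt{\rho(z)}\big(\sqrt{\rho(z)}-\mathbb E[\sqrt{\rho'(z)}\mid C_v]\big)$. Since $\omega_z\le(q\rho(z))^{-1/2}$,
$$\sum_z\eta_z\omega_z\le\frac2{\sqrt q}\Big(\sum_z\sqrt{\rho(z)}-\mathbb E\Big[\sum_z\sqrt{\rho'(z)}\,\Big|\,C_v\Big]\Big).$$
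This telescopes to at most $2$, because $\sum_z\sqrt{\rho(z)}\le\sqrt q$. All terms are nonnegative, so both bounds also hold for the sums over balanced nodes. ∎

**Lemma C.3.** $\langle\sigma\rangle\le2P\ln q+2n\lambda$ *and* $\langle\sigma\omega\rangle\le P(5+2\ln q)+2n\lambda\ln n$.

*Proof.* Under the original law, the canvas at time $u_a$ depends only on $x$ and the reveal times up to $u_a$. So, given $(C_v,M)$, the cells of $S_v$ go left independently with probability $\theta$. Call this product distribution $\pi_v$. For any random variable $\Pi$,
$$D_v(\Pi):=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_v\mid C_v,M,\Pi)\,\big\|\,\pi_v\big)\le\lambda+I(Z_v;\Pi\mid C_v,M).$$
Every later context determines $(C_v,Z_v)$. The information terms therefore telescope in preorder, and
$$\sum_vD_v(\Pi)\le n\lambda+H(\Pi).\tag{3}$$

Fix $\gamma\in(0,q]$. Call $(i,z)$ **rare at $v$** if $\rho_{v,i}(z)\le\gamma/q$. Let $\Pi_i=X_i$ if $(i,X_i)$ is rare at some internal node containing $i$, and let $\Pi_i=*$ otherwise.

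Given $C_v$ and $\Pi$, we know the list of cells for which $(i,X_i)$ is rare at $v$, together with their symbols. Expand $D_v(\Pi)$ by the chain rule, revealing the sides of these cells first, in the order of their questions $(i,X_i)$.

Every question before a rare question is rare. Hence, when the side of $i$ is revealed, the conditioning already determines $X_i=z$ and $G_{i,z}$. By convexity of $\mathrm{kl}$, the contribution of a rare pair $(i,z)$, given $C_v$, is at least
$$\sum_g\big(\mu_{\mathrm L}(z,g)+\mu_{\mathrm R}(z,g)\big)\,\mathrm{kl}\Big(\frac{\mu_{\mathrm L}(z,g)}{\mu_{\mathrm L}(z,g)+\mu_{\mathrm R}(z,g)}\,\Big\|\,\theta\Big).$$
By Lem. B.4, this is at least $\sigma_{i,z}/2$. With (3), we obtain
$$\big\langle\sigma\,\mathbf 1\{q\rho\le\gamma\}\big\rangle\le2H(\Pi)+2n\lambda.\tag{4}$$
For $\gamma=q$, every pair is rare and the same argument applies with $\Pi=X$. This proves the first claim.

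Now let $\gamma\le1$. For each $z$, stop at the first node on the path of $i$ where $(i,z)$ is rare. The probability that we stop and that $X_i=z$ is at most $\gamma/q$. Thus $\Pr[\Pi_i\ne*]\le\gamma$, and
$$H(\Pi)\le P\gamma\ln(eq/\gamma).$$
Also $\sigma_{i,z}\le\rho_{v,i}(z)$, so the left side of (4) is at most $nP\gamma$. We use this last bound for $\gamma<1/n$ and (4) otherwise. Since $\omega=\int_0^1\mathbf 1\{q\rho\le\gamma\}\,d\gamma/\gamma$,
$$\langle\sigma\omega\rangle\le P+2P\int_0^1\ln(eq/\gamma)\,d\gamma+2n\lambda\ln n.$$
The integral equals $2+\ln q$. ∎

Finally, sum Lem. C.1 over the balanced nodes and apply (1) and Lems. C.2 and C.3. This gives
$$\tfrac17\,nL\ln n\le O\big(P\ln^2q+n\lambda\ln T\big).$$
The left side is $\Omega(T\ln T)$, while $n\lambda=O(T^{7/10})$. Hence $P=\Omega(T\ln T/\ln^2q)$. ∎

### C.3 Proof of Theorem 3.3(b) and (c)

**(b)** Round $q$ down to a power of two, $2^h$. Put $\ell=\lceil h/2\rceil$ and $K=2^{1+\lfloor h/2\rfloor}\ge2^\ell$. A symbol consists of one of $K/2$ **tags** and an $\ell$-bit **payload**.

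Divide the chain into $T_0=\lceil T/\ell^2\rceil$ rounds of at most $\ell^2$ bits. Each round lasts $60$ steps, and we use the linear schedule with $S=60T_0$. Each call decodes the earlier rounds from the canvas and computes the current round with at most $\ell^2$ queries.

*Levels.* Let $J$ be least with $K^{J+1}\ge T_0$. At level $j\in\{0,\dots,J\}$, epoch $e$ consists of rounds $eK^j,\dots,(e+1)K^j-1$, and **chunk** $e$ consists of their bits. The chunk is written to slot $e\bmod2K$ of its level. This happens during epoch $e$ if $j=0$, and during epoch $e+1$ otherwise.

The slot is not reused before round $(e+2K)K^j$. The enclosing chunk of the next level is complete by the start of round $(\lfloor e/K\rfloor+2)K^{j+1}$, which is no later. The top level never reuses a slot. Thus every finished round is always stored in a complete, intact chunk.

*Slots.* Encode a chunk as $n_j=O(K^j\ell+\log T)$ payloads, with $n_j\ge400\ln T$, using a code that corrects $n_j/10$ errors. Such a code exists by the Gilbert–Varshamov bound.

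Level $j$ has four groups of $n_j$ bins, each bin with $s=\lceil S/K^j\rceil$ cells. A slot is a pair of a group and a tag. Its value in a bin is the XOR of the payloads that carry its tag. While the slot is being written, each masked cell of the bin proposes the tag together with the XOR of the current and target values. All other cells propose payload zero. Once a step reveals exactly one cell of the bin, the value is correct and stays correct until the slot is reused.

*Reliability.* A given step reveals exactly one cell of a bin with probability
$$\pi=\frac sS\Big(1-\frac1S\Big)^{s-1}\ge\frac{K^{-j}}{2.72}.$$
Two given steps both do so with probability at most $\pi^2(1-1/S)^{-2}$. By Chebyshev's inequality, an epoch of $60K^j$ steps contains no such step with probability at most $2.72/60+O(1/S)\le1/20$. These events are independent across bins. By Hoeffding's inequality, a chunk has more than $n_j/10$ such bins with probability at most $\exp(-n_j/200)\le T^{-2}$. A union bound over the $O(T)$ chunks shows that the final call recovers $x_T$ with probability $1-o(1)$.

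*Size.* Since $J\ell\le\log_2T$,
$$P=\sum_{j\le J}4n_j\lceil S/K^j\rceil=O\Big(T_0\sum_{j\le J}\big(\ell+K^{-j}\log T\big)\Big)=O(T_0\log T)=O\Big(\frac{T\log T}{\log^2q}\Big).$$

**(c)** For the upper bound, write $\lfloor\log_2q\rfloor$ chain bits per cell from left to right. For the lower bound, the exposure and replay argument in Step 1 of App. C.2 does not depend on how cells are selected. It shows that at least a third of all strings $x_{<T}$ are determined by a canvas and $O(\sqrt T)$ further bits. Hence $(q+1)^P\ge2^{T-O(\sqrt T)}$. ∎

### C.4 Proof of Proposition 3.4

Assume $P\le N$, and let $\chi$ be the $\pm1$-valued parity of a uniform input. Fix the reveal times so that $|\mathbb E[\chi\cdot\mathbf 1\{\text{accept}\}]|\ge1/6$.

For a fixed final canvas, we can test whether an input produces it by checking, in parallel, each cell against the predictor's proposal on the cells revealed earlier. Finite-precision transformers are in $\mathsf{AC}^0$ (Li et al., 2024), so this test is a polynomial-size circuit of some constant depth $c$. Every such circuit has correlation at most $2^{-\Omega(N/\log^{c-1}N)}$ with parity (Håstad, 2014). Summing over the at most $q^P$ accepting canvases, where $q$ is constant, gives $P=\Omega(N/\log^{c-1}N)$. ∎
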